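# The Price of Confidence for $p$-Systems under Random Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchbinder, Feldman, Liu and Sarkar showed that a random arrival order improves the single-pass semi-streaming approximation ratio for maximizing a linear function over a $p$-system from $\Theta(p^2)$ to at most $p+1+\varepsilon$. Their guarantee is in expectation. We determine how much of this improvement survives when the algorithm must rarely fail. For every $p\ge2$, with unrestricted running time and up to an arbitrarily small additive error, the optimal ratio is $p+1$ at success probability $1-o(1)$, and $p^2$ at success probability $1-1/\mathrm{poly}(n)$. Thus, their ratio is optimal in the first regime, and random order gives no advantage in the second.

We also find the trade-off between these extremes. If failure probability $\eta$ must be achieved with about $r\eta^{-1/c}$ memory on systems of rank $r$, then the optimal ratio is $\Theta(p\min\{p,\log(2+c/p)\})$. As $c/p\to\infty$, it equals $(1\pm o(1))\,p^2\big(1-(p/c)^{1/p}\big)$. Our lower bounds allow arbitrary encodings of the memory. For monotone submodular objectives, we match them up to a constant factor when $c\le p2^p$.

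## 1 Introduction

A $p$-system is a down-closed family of feasible sets in which, inside any subset of the ground set, the sizes of the maximal feasible sets differ by a factor of at most $p$. Examples include intersections of $p$ matroids and matchings in $p$-uniform hypergraphs. Offline, the greedy algorithm gives a $p$-approximation for linear objectives [Jen76] and a $(p+1)$-approximation for monotone submodular ones [FNW78].

In the data stream model, the $n$ elements arrive one at a time. A *semi-streaming* algorithm has $O(r\cdot\mathrm{polylog}(n))$ memory, where $r$ is the largest size of a feasible set. For linear objectives, Crouch and Stubbs [CS14] obtained a single-pass $(p^2+\varepsilon)$-approximation under any arrival order. Buchbinder, Feldman, Liu and Sarkar [BFLS26] gave a lower bound of $\Omega(p^2)$ for adversarial order, for algorithms that store elements explicitly. They also showed that random order allows a ratio of $p+1+\varepsilon$ using exhaustive search, and $2p+\varepsilon$ in polynomial time. Aggarwal [Agg26] then found the optimal random order ratio for unrestricted running time, which is $p+(2+o(1))/p$ for large $p$, and obtained a ratio below $p+1$ in polynomial time.

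These random order results bound the *expected* value of the output. Usually, one converts such a bound into a high probability guarantee by running independent copies of the algorithm. That does not work here, because all copies see the same order. We ask what ratio is possible when the failure probability must be small. To our knowledge, no lower bound was known for this question beyond those for the expectation, all of which are below $p+1$.

### 1.1 Our Results

Throughout, $p\ge2$ is an integer, and algorithms make one pass over a uniformly random order. Unless stated otherwise, the objective is non-negative and linear, and the running time is unrestricted. An $\alpha$-approximation algorithm has *failure probability* $\eta$ if, on every instance, it outputs a feasible set of value at least $\mathrm{OPT}/\alpha$ with probability at least $1-\eta$. The probability is over both the order and the algorithm's coins. Section 2 describes the memory model.

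**Theorem 1.1 (Semi-streaming thresholds).** *Fix $p\ge2$ and $\varepsilon\in(0,1)$.*

*(a) There is a semi-streaming $(p+1+\varepsilon)$-approximation with failure probability $o(1)$. Every $(p+1-\varepsilon)$-approximation with failure probability $o(1)$ uses $\Omega(n)$ bits.*

*(b) No semi-streaming $(p^2-\varepsilon)$-approximation has failure probability $(\log n)^{-\omega(1)}$. For every constant $\beta>0$, a $(p^2-\varepsilon)$-approximation with failure probability $n^{-\beta}$ uses $n^{\Omega(1)}$ bits.*

The algorithm in part (a) is essentially that of [BFLS26], and part (b) is matched by [CS14].

To describe the range in between, fix a real $c>0$. Let $\rho(p,c)$ be the infimum of the ratios of algorithms that, given any $\eta\in(0,1/2]$, have failure probability $\eta$ and use
$$O\big(r\cdot\eta^{-1/c}\cdot\mathrm{polylog}(n/\eta)\big)$$
memory. The hidden constants here may depend on $p$, $c$ and the ratio. Informally, such an algorithm turns a memory overhead of $M$ into a failure probability of $M^{-c}$.

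**Theorem 1.2 (Trade-off).** *For every $p\ge2$ and $c>0$,*
$$\rho(p,c)=\Theta\big(p\cdot\min\{p,\log(2+c/p)\}\big).$$
*If $c\le1$, then $\rho(p,c)=p+1$. If $c\ge21p$ and $\ell=\ln(c/p)$, then*
$$\rho(p,c)=\Big(1\pm O\Big(\frac{\log^2\ell}{\ell}\Big)\Big)\cdot p^2\big(1-e^{-\ell/p}\big).$$
*The hidden constants in this theorem are absolute.*

| Guarantee | Memory | Optimal ratio | Algorithm | Hardness |
|---|---|---|---|---|
| Expectation | semi-streaming | $p+(2+o(1))/p$ | [Agg26] | [Agg26] |
| Probability $1-o(1)$ | semi-streaming | $p+1$ | [BFLS26] | **new** |
| Probability $1-\eta$ | about $r\eta^{-1/c}$, with $c/p\to\infty$ | $\sim p^2(1-(p/c)^{1/p})$ | **new** | **new** |
| Probability $1-1/\mathrm{poly}(n)$ | semi-streaming | $p^2$ | [CS14] | **new** |

*Table 1: Linear objectives over $p$-systems in one random order pass, with unrestricted time and ignoring $\varepsilon$.*

**The additive one.** The ratio of [BFLS26] is $p$ for $p$-exchange systems and matroid $p$-parity, but $p+1$ for general $p$-systems. By [Agg26], almost all of this difference can be removed in expectation when $p$ is large. By Theorem 1.1(a), none of it can be removed with probability $1-o(1)$.

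**The separation from adversarial order.** Theorem 1.1(b) shows that this separation disappears, leading constant included, for algorithms that succeed with high probability. Theorem 1.2 shows that it disappears slowly. A ratio of $O(p)$ is possible exactly when $c=O(p)$, and the ratio becomes $\Omega(p^2)$ only when $c$ is exponential in $p$.

### Techniques

Both theorems follow from two hardness results and one algorithm.

**Proposition 1.3.** *For all integers $p\ge2$ and $q\ge1$, there is a constant $C$ with the following property. Let $s\ge1$ and $n\ge(Cs)^{q^2+1}$. Every algorithm with $s$ bits of memory has an $n$-element instance of rank $pq2^q$ on which it fails to produce a $p^2(1-2^{-q/p})$-approximation with probability at least $(Cs)^{-pq^32^q}$.*

The instance consists of levels of decreasing weight. Each level has a few *planted* elements and many *decoys*. A single planted element looks like a decoy unless it is examined together with an element of a heavier level. We give level $j$ about $M^j$ decoys, where $M$ is a large multiple of the memory. In a random order, the levels then make their first appearances at separate time scales, from light to heavy. With probability $M^{-O(1)}$, every planted element arrives after many of its decoys but before anything heavier, and the algorithm loses all of them. The main combinatorial task is to make the decoys of different levels conflict as strongly as a $p$-system permits.

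**Proposition 1.4.** *For every $p\ge2$ and $\varepsilon\in(0,1)$, there are constants $r,\eta,\beta>0$ with the following property. For all large $n$, every algorithm with at most $\beta n$ bits has an $n$-element instance of rank $r$ on which it fails to produce a $(p+1-\varepsilon)$-approximation with probability at least $\eta$.*

Here, a constant number of valuable elements arrive late, and the algorithm can profitably combine them with decoys in only one level. The constant $\eta$ is very small, and we have not tried to optimize it.

To state the algorithmic result, let $\Phi_p(m)=p^2\big(1-\prod_{i=1}^m(1-\frac1{pi})\big)$, so that $\Phi_p(0)=0$.

**Proposition 1.5.** *Let $c,\varepsilon>0$, $\eta\in(0,1/2]$ and $m=\lceil(\lceil c\rceil-1)/p\rceil$. There is an algorithm with failure probability $\eta$, memory $O_{p,\varepsilon}(r\eta^{-1/c}\log^2(r/\eta))$ and ratio*
$$\min\Big\{p^2,\ p+1+\Big(1+\frac{\ln p}{p}\Big)\Phi_p(m)\Big\}+\varepsilon.$$
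*With $2p$ in place of $p+1$, the algorithm runs in polynomial time.*

The algorithm runs two known procedures side by side: the filter of [BFLS26], which builds on [NVZ25], and the threshold sets of [CS14]. We show that the filter's sample endangers fewer than $c$ significant optimal elements. A new analysis of the threshold sets then accounts for these few elements.

Our hardness proofs also use earlier ideas. Weighted levels of planted elements and decoys appear in [BFLS26, Section 6], and were adapted to random order in [Agg26]. The latter work also marks planted elements with a repeated color. Letting later elements expose earlier ones is the mechanism behind the adversarial order bounds of [HKMY20, FNSZ23].

**Additional result.** Linear functions are submodular, so our lower bounds apply to monotone submodular objectives. They remain tight for these objectives over an exponentially large range of $c$.

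**Theorem 1.6.** *Let $c>0$ and $\eta\in(0,1/2]$. For non-negative monotone submodular objectives over $p$-systems, there is a polynomial time $O(p\log(2+c/p))$-approximation with failure probability $\eta$ and memory $O(r\eta^{-1/c}\log^2(r/\eta))$. For $c\le p2^p$, this ratio is $O(\rho(p,c))$.*

## 2 Preliminaries

### Independence Systems

An independence system $(\mathcal N,\mathcal I)$ is a non-empty down-closed family $\mathcal I\subseteq2^{\mathcal N}$, whose members are called *independent*. Its *rank* $r$ is the largest size of an independent set. A *base* of $X\subseteq\mathcal N$ is a maximal independent subset of $X$. The system is a *$p$-system* if $|T|\le p|B|$ whenever $B$ is a base of some $X$ and $T\subseteq X$ is independent. Our algorithms ignore elements that are dependent as singletons.

We write $S+u$ for $S\cup\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. A function $f$ is *monotone* if these marginals are non-negative. It is *submodular* if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. A linear function is written as $w(S)=\sum_{u\in S}w(u)$.

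### Oracles and Memory

An algorithm knows $n$ and $r$ in advance, and its memory bound must hold in every execution. Our algorithms query value and independence oracles only on stored elements. Their memory is measured in words, each holding one element or one number.

In the lower bounds, each element has a *name* of $O(\log n)$ bits. The names are part of the instance, and the algorithm does not know in advance which of them occur. The algorithm keeps $s$ arbitrary bits between arrivals, and finally outputs a list of names. Computation, randomness and the current position in the stream are free.

We choose the names so that a fixed rule computes the weight and the independence of any set of elements from their names. The algorithm can therefore answer its own oracle queries. In particular, the lower bounds apply to oracle algorithms, at a cost of $O(\log n)$ bits per word.

## 3 Deriving the Optimal Ratios

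This section deduces Theorems 1.1 and 1.2 from the three propositions.

*Proof of Theorem 1.1.* For part (a), use Proposition 1.4, and use Proposition 1.5 with $c=1$ and $\eta=1/\log n$.

For part (b), fix $q$ with $p^22^{-q/p}\le\varepsilon$, and apply Proposition 1.3. The rank is constant, so a semi-streaming algorithm has $s=\mathrm{polylog}(n)$ and fails with probability at least $1/\mathrm{polylog}(n)$. Similarly, if $s=\lfloor n^{\beta'}\rfloor$ for a small enough constant $\beta'>0$, then for large $n$ the proposition applies and gives a failure probability above $n^{-\beta}$. ∎

*Proof of Theorem 1.2.* Proposition 1.4 gives $\rho(p,c)\ge p+1$ for all $c$, and Proposition 1.5 gives equality for $c\le1$. Assume now that $c\ge21p$, so $\ell\ge3$. Let $\Lambda=p^2(1-e^{-\ell/p})$, and note that $\Lambda=\Theta(p\min\{p,\ell\})$.

For the lower bound, let $q$ be the largest integer for which $\kappa=pq^32^q$ is less than $c$. Then $\ell-O(\log\ell)\le q\ln2\le\ell$. Take $s$ large, $n=\lceil(Cs)^{q^2+1}\rceil$ and $\eta=(Cs)^{-\kappa}/2$. An algorithm from the definition of $\rho(p,c)$ then uses $s^{\kappa/c}\mathrm{polylog}(s)\le s$ bits. Proposition 1.3 and the concavity of $1-e^{-x}$ give
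$$\rho(p,c)\ge p^2(1-2^{-q/p})\ge\frac{q\ln2}{\ell}\,\Lambda\ge\Big(1-O\Big(\frac{\log\ell}{\ell}\Big)\Big)\Lambda.$$

For the upper bound, the value $m$ in Proposition 1.5 satisfies $\ln m\le\ell+1$. Hence,
$$-\sum_{i=1}^m\ln\Big(1-\frac1{pi}\Big)\le\sum_{i=1}^m\frac1{pi-1}\le\frac2p+\sum_{i=2}^m\frac1{p(i-1)}\le\frac{\ell+4}{p}.$$
It follows that $\Phi_p(m)\le\Lambda+4p$, and thus
$$\rho(p,c)\le\min\Big\{p^2,\ \Big(1+\frac{\ln p}p\Big)\Lambda+7p\Big\}.$$
If $p\le\ell/\ln\ell$, then $p^2\le\Lambda/(1-1/\ell)$. Otherwise, $(\ln p)/p\le(\ln^2\ell)/\ell$ and $p/\Lambda=O((\log\ell)/\ell)$. In both cases, the claimed estimate follows.

This estimate implies the $\Theta$ bound when $c/p$ exceeds a large absolute constant. For smaller $c$, we have $\rho(p,c)=\Theta(p)$, because $\rho$ is non-decreasing in $c$ and is at least $p+1$. ∎

## 4 Hiding Planted Elements in a Random Order

Both hardness proofs rely on the lemma of this section. Consider $n$ elements divided into levels $1,\dots,L$. Level $j$ contains $g_j\ge1$ *planted* elements, some *decoys*, and possibly some *revealing* elements. Let $g=\sum_jg_j$ and $Q=8n^2$.

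We name the elements at random. Draw independent uniform *secrets* $k_1,\dots,k_L\in[Q]$. The name of an element has the following fields.

- Its level, and a flag stating whether it is revealing.
- A *key*. This is $k_j$ for a planted element of level $j$. For any other element, it is an independent uniform member of $[Q]$.
- A *tag*, which is an independent uniform member of $[Q]$.
- A *hint*, which lists some of the secrets. Which secrets are listed depends only on the level and the flag.

The naming is *proper* if all tags are distinct, and two elements share a key only when they are planted in the same level. It is proper with probability at least $1-n^2/Q=7/8$.

We generate the random order by giving each element an independent uniform arrival time in $[0,1]$. Fix deadlines $t_1,\dots,t_L\in(0,1]$ and a number $D>0$. Split $(t_j/2,t_j]$ into $g_j$ equal intervals, called the *windows* of level $j$. Let $\mathcal E$ be the event that the following hold for every $j$.

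- **(E1)** For each $i$, the $i$-th planted element of level $j$ arrives in the $i$-th window of level $j$.
- **(E2)** Each window of level $j$ contains at least $D$ decoys of level $j$.
- **(E3)** Every element whose hint lists $k_j$ arrives after time $t_j$.

**Lemma 4.1.** *For every algorithm with $s\le D/(16g^2)$ bits, there is a proper naming under which, with probability at least $\Pr[\mathcal E]/2$, the output either is not a subset of the ground set or contains no planted element.*

*Proof.* We may assume that the algorithm outputs at most $n$ names, and that its transitions are defined on improper inputs too. Fix its coins, condition on $\mathcal E$, and consider one level $j$. Call the arrival times of the planted elements and decoys of this level its *slots*. Condition further on the following data:

- the set of slots, but not on which element occupies each slot;
- the keys and tags in the slots outside the windows of level $j$;
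- the arrival times, keys and tags of all other elements, and all secrets except $k_j$.

By symmetry, the planted element of each window occupies a uniformly random slot of this window, independently across windows. By (E3), the only part of the stream up to time $t_j$ that is still random consists of the keys and tags in the slots of these windows.

Let $Z_i$ be the memory content after window $i$, and let $Z_0$ be the fixed content before the first window. Let $\tau_i$ be the tag of the $i$-th planted element. Call a distribution of $(Z_i,k_j,\tau_1,\dots,\tau_i)$ *ideal* if its coordinates are independent and all but the first are uniform. We claim that the true distribution is within total variation distance $i\sqrt{s/D}$ of an ideal one.

The claim is clear for $i=0$. For the inductive step, replace $(Z_{i-1},k_j,\tau_1,\dots,\tau_{i-1})$ by its ideal version. This changes the resulting distribution by at most $(i-1)\sqrt{s/D}$. Let $X_1,\dots,X_d$ be the key–tag pairs in the $d>D$ slots of window $i$. Let $\nu$ be the slot of the planted element, so that $X_\nu=(k_j,\tau_i)$.

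After the replacement, the pairs $X_1,\dots,X_d$ are independent and uniform. They are also jointly independent of $\nu$, $Z_{i-1}$ and the earlier tags. Since $Z_i$ is a function of $Z_{i-1}$ and these pairs, the mutual information satisfies
$$\mathrm I(X_\nu;Z_i)\le\mathrm I(X_\nu;Z_i\mid\nu)=\frac1d\sum_{h=1}^d\mathrm I(X_h;Z_i)\le\frac{\mathrm I(X_1,\dots,X_d;Z_i)}d\le\frac sD.$$
By Pinsker's inequality, $(Z_i,X_\nu)$ is within distance $\sqrt{s/D}$ of the product of its marginals. The earlier tags are independent of this pair, so the claim follows.

The rest of the stream depends only on $k_j$ and the conditioned data. Thus, the output is a function of $(Z_{g_j},k_j)$. Under an ideal distribution, it contains one of the tags $\tau_1,\dots,\tau_{g_j}$ with probability at most $ng_j/Q$. Summing over the levels, the probability given $\mathcal E$ that the output names a planted element is at most
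$$g\sqrt{s/D}+ng/Q\le\tfrac14+\tfrac18.$$

The naming is independent of $\mathcal E$. Therefore, with probability at least $\Pr[\mathcal E]/2$, the naming is proper and no planted element is named. This holds for every choice of the coins, and averaging over the namings completes the proof. ∎

## 5 Hardness for Small Failure Probability

We now prove Proposition 1.3. Section 5.1 builds the instance, and Section 5.2 applies Lemma 4.1 to it.

### 5.1 The System and Its Weights

Let $0=m_0<m_1<\dots<m_L$ be integers. Level $j$ has $g_j=p(m_j-m_{j-1})$ planted elements and any number of decoys. There are no revealing elements.

Write $\mathrm{lev}(e)$ for the level of an element $e$, and $S_{\le j}$ for the part of $S$ in levels $1,\dots,j$. For $S\ne\varnothing$, let $\mathrm{top}(S)$ be the smallest level meeting $S$. Let $\mathrm{load}_j(S)$ be the number of decoys in $S_{\le j}$, plus one if $S$ has a planted element in level $\mathrm{top}(S)$.

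The empty set is independent. A non-empty set $S$ is independent if it obeys two rules.

- **(R1)** $|S_{\le j}|\le m_j$ for every level $j$ in which $S$ has a decoy.
- **(R2)** $\mathrm{load}_j(S)\le\max\{m_{\mathrm{top}(S)},\lceil m_j/p\rceil\}$ for every $j\ge\mathrm{top}(S)$.

**Observation 5.1.** *This family is down-closed. It contains all singletons and the set of all planted elements. Every independent set $T$ satisfies $|T_{\le j}|\le pm_j$ for all $j$. In particular, the rank is $pm_L$.*

*Proof.* Deleting an element preserves (R1) and does not decrease the right side of (R2). If the top level is unchanged, no load increases. If it changes, then the deleted element contributed one to every load, and the new top level adds at most one. Thus, the family is down-closed. Singletons and sets of planted elements obey (R1) and have all loads equal to one.

For the size bound, let $d\le j$ be the largest level in which $T_{\le j}$ has a decoy, or $0$ if there is none. Then $|T_{\le j}|\le m_d+p(m_j-m_d)\le pm_j$. ∎

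**Lemma 5.2.** *The above family is a $p$-system.*

*Proof.* Let $B$ be a base of a set $X\neq\varnothing$, and let $T\subseteq X$ be independent. For each $e\in T\setminus B$, fix an index $j(e)$ at which $B+e$ violates one of the rules. Adding $e$ does not affect the rules at indices below $\mathrm{lev}(e)$, so $j(e)\ge\mathrm{lev}(e)$.

Let $F\ge0$ be the largest index with $|B_{\le F}|\ge m_F$. Suppose that $j(e)>F$. Then $B+e$ cannot violate (R1) at $j(e)$, so it violates (R2). Take the elements counted by the violating load, and remove $e$. This leaves a set $B(e)\subseteq B$ with
$$|B(e)|\ge\max\{m_{\mathrm{top}(B+e)},\ m_{j(e)}/p\}.\tag{1}$$
The set $B(e)$ consists of decoys of level at most $j(e)$, and possibly one planted element of level at most $\mathrm{lev}(e)$. Moreover, if $e$ is planted, then $\mathrm{top}(B+e)=\mathrm{lev}(e)$. Otherwise, (R2) would be the same for $B+e$ as for $B$.

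Let $J$ be the maximum of $F$ and all the indices $j(e)$. Let $t$ be the maximum of the following numbers:

- the index $F$;
- the levels of the planted elements of $T\setminus B$;
- the levels of the decoys of $T_{\le J}$.

Then $t\le J$, and every element of $T\setminus B$ has level at most $t$. Hence, $U=T\setminus T_{\le t}$ is a subset of $B$. Also, $U$ contains no decoy of level at most $J$. Consequently, $B'=B\setminus U$ contains $B_{\le t}$ and all the sets $B(e)$. We show that $|T_{\le t}|\le p|B'|$ by considering three cases.

1. If $t=F$, then $|T_{\le t}|\le pm_F\le p|B_{\le F}|\le p|B'|$.
2. If $t>F$ is the level of a planted element $e\in T\setminus B$, then $j(e)>F$. By (1), $|B'|\ge m_t$, while $|T_{\le t}|\le pm_t$.
3. If $t>F$ and $T$ has a decoy in level $t$, then $J>F$, so $J=j(e)$ for some $e$. By (1), $|B'|\ge m_J/p\ge m_t/p$, while $|T_{\le t}|\le m_t$ by (R1).

Therefore, $|T|=|T_{\le t}|+|U|\le p|B'|+|U|\le p|B|$. ∎

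We next choose the weights. Define
$$\theta_j=1-\frac{m_{j-1}}{m_j}\quad(1\le j\le L),\qquad u_j=\prod_{i=j+1}^L\Big(1-\frac{\theta_i}p\Big)\quad(0\le j\le L).$$
Every element of level $j$ gets the weight $w_j=u_j/m_j$.

**Lemma 5.3.** *The planted elements have total weight $p^2(1-u_0)$. Every independent set of decoys has weight at most $1$.*

*Proof.* We have $w_j(m_j-m_{j-1})=u_j\theta_j=p(u_j-u_{j-1})$ and $u_L=1$. Summing over $j$ gives the first claim.

For the second claim, note that the weights are non-increasing, since $w_{j-1}/w_j=(1-\theta_j/p)/(1-\theta_j)\ge1$ for $j\geq2$. Let $S$ be an independent set of decoys with top level $i$. Since $\lceil m_j/p\rceil\le1+(m_j-1)/p$ and $m_i\ge1$, rule (R2) gives $|S_{\le j}|\le m_i+(m_j-m_i)/p$ for all $j\ge i$. Summation by parts now yields
$$w(S)\le w_im_i+\sum_{j>i}\frac{w_j(m_j-m_{j-1})}p=u_i+\sum_{j>i}(u_j-u_{j-1})=1.\qquad∎$$

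### 5.2 Hardness of the Instance

Let the hint of every element of level $j$ list the secrets $k_{j+1},\dots,k_L$.

**Observation 5.4.** *Under a proper naming, the independence of a set $S$ can be computed from the names of its elements.*

*Proof.* Let $i=\mathrm{top}(S)$. The hint of any element of level $i$ identifies the planted elements of $S$ in all other levels. If two elements of $S$ in level $i$ share a key, this key identifies the planted elements of level $i$ as well.

Otherwise, $S$ has at most one planted element in level $i$, and we may treat it as a decoy. Doing so changes no load. It can activate (R1) at level $i$ only when $|S_{\le i}|=1$, and then this rule is satisfied. ∎

*Proof of Proposition 1.3.* Let $m_1=q$. Let $m_2,\dots,m_L$ be the numbers $(q+i)2^h$, for $0\le h<q$ and $1\le i\le q$, in increasing order. Then $L=q^2+1$, and the rank is $g=pm_L=pq2^q$. Moreover,
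$$\sum_{j=1}^L\theta_j=1+q\sum_{i=1}^q\frac1{q+i}\ge1+q\ln\frac{2q+1}{q+1}\ge1+q\Big(\ln2-\frac1{2q+1}\Big)>q\ln2.$$
Thus, $u_0<2^{-q/p}$. By Lemma 5.3, every $p^2(1-2^{-q/p})$-approximate solution contains a planted element.

Set $M=64g^3s$, and assume that $n\ge3M^L$. Give each level $j<L$ exactly $M^j$ decoys. The remaining elements, of which there are at least $M^L$, become decoys of level $L$. Choose $t_j=M^{1-j}$ and $D=M/(4g)=16g^2s$. It remains to bound $\Pr[\mathcal E]$ from below.

Condition (E1) holds for all levels with probability
$$\prod_{j=1}^L\Big(\frac{t_j}{2g_j}\Big)^{g_j}\ge(2g)^{-g}M^{-gq^2}.$$

For (E3), it suffices that every element of each level $j<L$ arrives after $t_{j+1}=M^{-j}$. For the planted elements, this follows from (E1). For the decoys, it happens independently of (E1), with probability $\prod_{j<L}(1-M^{-j})^{M^j}\ge4^{-L}$.

Given these events, the number of level-$j$ decoys in a window of level $j$ is binomial with mean at least $M^jt_j/(2g_j)\ge2D$. By Chebyshev's inequality, it is below $D$ with probability at most $2/D$. There are $g$ windows, so (E2) holds with probability at least $1/2$.

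By Lemma 4.1, under some proper naming the algorithm fails with probability at least
$$4^{-L-1}(2g)^{-g}(64g^3s)^{-gq^2}.$$
Since $gq^2=pq^32^q$, the proposition follows for a large enough $C=C(p,q)$. ∎

## 6 Hardness for Constant Failure Probability

This section proves Proposition 1.4 using a second construction.

### 6.1 The System and Its Weights

Let $L\ge2$ and $m_j=(4pL)^j$. Level $j$ has $g_j=(p-1/L)m_j$ planted elements, $m_j$ revealing elements, and any number of decoys. Each of them has weight $1/m_j$.

Given a set $S$, let $S_j$ be its part in level $j$. Let $z_j$, $v_j$ and $y_j$ be the numbers of planted elements, revealing elements and decoys in $S_j$, respectively. Level $j$ is *mixed* in $S$ if $y_j\ge1$ and $v_j\ge1$. It is *crowded* in $S$ if $y_j>m_j/p$ or $y_j+v_j>m_j$. The set $S$ is independent if it obeys two rules.

- **(Q1)** $y_j+z_j\le m_j$ whenever $y_j\ge1$.
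- **(Q2)** There are no levels $i<j$ such that $i$ is mixed and $j$ is crowded.

Both rules are preserved by deletions. Every independent set has $y_j\le m_j$ and $y_j+z_j\le g_j$, and thus $|S_j|\le(p+1)m_j$.

**Lemma 6.1.** *The above family is a $p$-system.*

*Proof.* Let $B$ be a base of $X$, and let $T\subseteq X$ be independent. In this proof, the counts $y_j,z_j,v_j$ refer to $B$. Let $j^*$ be the largest level that is crowded in $B$, or $0$ if there is none.

Consider an element $e\in T_j\setminus B$ with $j\ge j^*$. No level larger than $j$ is crowded. Hence, $B+e$ can violate (Q2) only if adding $e$ makes level $j$ newly crowded. It follows that $e$ has at least one of three types.

1. The element $e$ is planted or a decoy, and $y_j+z_j\ge m_j$.
2. The element $e$ is a decoy, level $j$ is not crowded in $B$, and $y_j=m_j/p$.
3. The element $e$ is revealing or a decoy, level $j$ is not crowded in $B$, and $y_j+v_j=m_j$.

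We first show that $|T_j|\le p|B_j|$ for every $j>j^*$, according to the types occurring in $T_j\setminus B$.

- If types 1 and 3 both occur, then $|B_j|\ge2m_j-y_j\ge(2-1/p)m_j$. Since $p\ge2$, we get $p|B_j|\ge(p+1)m_j\ge|T_j|$.
- If type 1 occurs and type 3 does not, then the revealing elements of $T_j$ belong to $B$. Hence, $|T_j|\le pm_j+v_j\le p|B_j|$.
- If type 3 occurs and type 1 does not, then the planted elements of $T_j$ belong to $B$. Hence, $|T_j|\le z_j+2m_j\le p|B_j|$.
- If neither occurs, then either $T_j\subseteq B$, or $T_j\setminus B$ consists of decoys and $m_j=py_j$. In both cases, $|T_j|\le z_j+v_j+py_j\le p|B_j|$.

If $j^*=0$, we are done. Otherwise, consider the level $j=j^*$, where only type 1 can occur. If it does, then $|T_j|\le g_j+v_j\le p|B_j|-m_j/L$. If it does not, then $T_j\subseteq B_j$. Since the level is crowded, $|B_j|>m_j/p$, and again
$$|T_j|\le p|B_j|-(1-1/p)m_j\le p|B_j|-m_j/L.$$
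This slack covers all the smaller levels, because
$$\sum_{i<j}|T_i|\le\frac{(p+1)m_j}{4pL-1}\le\frac{m_j}L.$$
Adding the bounds for all levels gives $|T|\le p|B|$. ∎

**Lemma 6.2.** *There is an independent set of weight $(p+1)L-1$. Every independent set without planted elements has weight at most $L+1$.*

*Proof.* The planted and revealing elements together form an independent set of the stated weight. In an independent set without planted elements, level $j$ contributes $(y_j+v_j)/m_j\le2$. If it contributes more than $1$, then it is both mixed and crowded. By (Q2), this happens in at most one level. ∎

### 6.2 Hardness of the Instance

*Proof of Proposition 1.4.* Choose $L$ with $(p+2)/(L+1)<\varepsilon$. By Lemma 6.2, every $(p+1-\varepsilon)$-approximate solution contains a planted element. The rank is the constant $\sum_j(g_j+m_j)$. Spread the decoys evenly, so that for large $n$ every level has at least $n/(2L)$ of them.

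The hint of a revealing element lists all the secrets, and the other hints are empty. Under a proper naming, the independence of a set $S$ can be computed from the names as follows. If $S$ has a revealing element, then the role of every element is known. Otherwise, (Q2) holds automatically, and (Q1) can be checked level by level. A repeated key identifies the planted elements of a level. If there is no repeated key, then $z_j\le1$, and (Q1) is equivalent to $|S_j|\le m_j$.

Set $t_j=1/2$ for all $j$, and $D=n/(16gL)$. The three conditions of $\mathcal E$ concern disjoint sets of elements, so they are independent.

- Condition (E1) has probability at least $(4g)^{-g}$.
- Each window expects at least $2D$ decoys of its level, so (E2) has probability at least $1/2$ for large $n$.
- Condition (E3) has probability $2^{-\sum_jm_j}\ge2^{-g}$.

Lemma 4.1 now gives the proposition with $\eta=(8g)^{-g}/4$ and $\beta=1/(256g^3L)$. ∎

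## 7 Algorithms with a Prescribed Failure Probability

It remains to prove Proposition 1.5 and Theorem 1.6. Let $\gamma\in(0,1/4]$ be an accuracy parameter, and set
$$a=\lceil c\rceil,\qquad\delta=\gamma(\eta/2)^{1/a}.$$
Note that $1/\delta\le2\gamma^{-1}\eta^{-1/c}$. We denote an optimal solution by $O$.

### 7.1 Filtering

We use the filter of [BFLS26, Section 4], with separate parameters for its sample size, rounding accuracy and overflow probability. Since the parameters differ from theirs, we include the analysis. Let $f$ be monotone and submodular, with $f(\varnothing)=0$.

**Lemma 7.1.** *There is a single-pass procedure with memory $O_\gamma(r\eta^{-1/c}\log^2(r/\eta))$ that aborts with probability at most $\eta/2$. It uses a prefix $P$ of the stream, whose length is fixed and at most $\delta n$. Unless it aborts, it returns an independent set $S\subseteq P$ and a set $H$ such that every independent set $Y$ disjoint from $P\cup H$ satisfies*
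$$\sum_{u\in Y}f(u\mid S)\le p(1+2\gamma)f(S).$$

*Proof.* If $\delta n<r$, return $P=S=\varnothing$ and $H=\mathcal N$. Otherwise, let $P$ consist of $r$ consecutive blocks of $b=\lfloor\delta n/r\rfloor\ge\delta n/(2r)$ elements. Let $k=\lceil\log_{1+\gamma}(r/\gamma)\rceil$ and $h=\lceil(2r/\delta)\ln(2r/\eta)\rceil$. The procedure has three steps.

1. Start with $S_0=\varnothing$. Among the elements of block $j$ that can be added to $S_{j-1}$, add one of the largest marginal to get $S_j$, and call this marginal $x_j$. If there is no such element, set $S_j=S_{j-1}$ and $x_j=0$. Let $S=S_r$.
2. Let $x=\max_jx_j$. Round each $x_j$ up to the nearest number $\lambda_j$ of the form $x(1+\gamma)^{-i}$ with $0\le i\le k$.
3. Collect $H=\bigcup_jH_j$, where $H_j=\{u\notin P:S_{j-1}+u\in\mathcal I,\ f(u\mid S_{j-1})>\lambda_j\}$. Abort if more than $(k+1)h$ elements are collected.

Condition on the first $j-1$ blocks. Sort the unseen elements that can be added to $S_{j-1}$ by decreasing marginal. If $|H_j|\ge h$, then block $j$ missed the first $h$ of them. This has probability at most $(1-b/n)^h\le\eta/(2r)$. Furthermore, if $j<j'$ and $\lambda_j=\lambda_{j'}$, then $H_{j'}\subseteq H_j$. There are at most $k+1$ distinct thresholds, so the procedure aborts with probability at most $\eta/2$.

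For $u\in Y$, let $j(u)$ be the largest $j\in[r]$ with $S_{j-1}+u\in\mathcal I$. Since $u\notin H$, we have $f(u\mid S)\le\lambda_j$ for every $j\le j(u)$. For $j<r$, the elements with $j(u)\le j$ cannot be added to $S_j$, so there are at most $p|S_j|\le pj$ of them. The bound $pj$ also holds for $j=r$, since $|Y|\le r$.

By sorting $Y$ according to $j(u)$, we can therefore assign each $u$ to an index $j\le j(u)$, using every index at most $p$ times. Consequently,
$$\sum_{u\in Y}f(u\mid S)\le p\sum_{j=1}^r\lambda_j\le p\sum_{j=1}^r\Big((1+\gamma)x_j+\frac{\gamma x}r\Big)\le p(1+2\gamma)f(S).\qquad∎$$

The filter gives no guarantee for optimal elements that fall in $P$. The next lemma shows that only $a-1$ of them matter.

**Lemma 7.2.** *Fix non-negative weights $w$ on $O$. Let $R$ be the weight that remains in $O\cap P$ after its $a-1$ heaviest elements are deleted (all of them, if there are fewer). Then $\Pr[R>\gamma w(O)]\le\eta/2$.*

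*Proof.* Let $Z$ be the sum, over all ordered $a$-tuples of distinct elements of $O\cap P$, of the product of their weights. After any choice of at most $a-1$ entries, the elements available for the next entry weigh at least $R$ in total. Hence, $Z\ge R^a$.

Any $a$ fixed elements all lie in $P$ with probability at most $\delta^a$, so $\mathbb E[Z]\le(\delta w(O))^a$. Markov's inequality bounds the desired probability by $(\delta/\gamma)^a=\eta/2$. ∎

### 7.2 Linear Objectives

Let $\mu$ be the largest weight seen so far. Following [CS14], for every power $\theta$ of $1+\gamma$ in $[\gamma\mu/r,\mu]$, we greedily maintain a base $G_\theta$ of the arrived elements of weight at least $\theta$. When a threshold enters this range, no earlier element reaches it, so its set can start empty. When a threshold leaves the range, its set is discarded. This takes $O_\gamma(r\log(2r))$ memory.

After the pass, we build one candidate for each threshold $\theta$. Start with $G_\theta$, scan the sets of the smaller thresholds in decreasing order, and add every element that preserves independence. Let $V$ be any upper bound on the weights of these candidates.

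**Lemma 7.3.** *Under every arrival order, each independent set $Y$ with $|Y|\le pm$ satisfies*
$$w(Y)\le(1+\gamma)\Big(\min\Big\{p^2,\Big(1+\frac{\ln p}p\Big)\Phi_p(m)\Big\}\cdot V+\gamma\cdot\mathrm{OPT}\Big).$$

*Proof.* Round the weights in $Y$ down to the final thresholds, or to zero if they are below all of them. Let $u_i$ be the rounded weight of the $(p(i-1)+1)$-th heaviest element of $Y$, or zero if there is no such element. Let $U_i=\sum_{j>i}u_j$. Since $\mu\le\mathrm{OPT}$ and $|Y|\le r$,
$$w(Y)\le(1+\gamma)(pU_0+\gamma\cdot\mathrm{OPT}).$$
It remains to bound $pU_0$.

If $u_i>0$, the $p$-system property gives $|G_{u_i}|\ge i$. Consider the candidate that starts from this set, and take any $t\ge i$ with $u_{pt+1}>0$. Once $G_{u_{pt+1}}$ has been scanned, the candidate is a base of a set containing $pt+1$ independent elements. It thus has at least $t+1$ elements, all of weight at least $u_{pt+1}$. It follows that, for all $i\ge1$,
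$$V\ge iu_i+\sum_{t\ge i}u_{pt+1}\ge iu_i+U_{pi}/p.\tag{2}$$
For $i=1$, the middle expression is at least $U_0/p$. This proves that $pU_0\le p^2V$.

Inequality (2) also gives $u_j\le V/j$, and hence $U_i-U_{pi}\le V\ln p$. Put $V'=(1+\frac{\ln p}p)V$ and $\Delta_i=V'-U_i/p$. Then (2) implies $iu_i\le\Delta_i$, so
$$\Delta_{i-1}=\Delta_i-\frac{u_i}p\ge\Big(1-\frac1{pi}\Big)\Delta_i.$$
Since $\Delta_m=V'$, we obtain $pU_0=p^2(V'-\Delta_0)\le\Phi_p(m)V'$. ∎

*Proof of Proposition 1.5.* Run the filter and maintain the threshold sets in parallel. Output the best among $S$, the candidates above, and the heaviest independent subset of $H$. If the filter aborts, use only the candidates. Let $V$ be the weight of the output.

Lemma 7.3, applied to $O$, always gives $\mathrm{OPT}\le(1+\gamma)(p^2V+\gamma\,\mathrm{OPT})$.

With probability at least $1-\eta$, the filter does not abort and $R\le\gamma\,\mathrm{OPT}$. In this case, split $O$ into four parts: $O\cap H$, the elements outside $P\cup H$, the $a-1\le pm$ heaviest elements of $O\cap P$, and the rest. Bounding these parts in turn gives
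$$\mathrm{OPT}\le V+p(1+2\gamma)V+(1+\gamma)\Big(\Big(1+\frac{\ln p}p\Big)\Phi_p(m)V+\gamma\,\mathrm{OPT}\Big)+\gamma\,\mathrm{OPT}.$$
Since $\Phi_p(m)\le p^2$, a small enough $\gamma=\gamma(p,\varepsilon)$ yields the claimed ratio. For polynomial time, run the greedy algorithm on $H$ instead of searching it. This replaces the first term $V$ by $pV$. ∎

### 7.3 Monotone Submodular Objectives

*Proof of Theorem 1.6.* Subtracting $f(\varnothing)$, we may assume that $f(\varnothing)=0$. Run the filter with $\gamma=1/4$, and keep the best singleton seen so far, whose value we denote by $\mu$. We also use thresholds on marginals, as in [BMKK14]. For every power of two $\theta\in[\mu/(16r),\mu]$, maintain a set $G_\theta$ that accepts an arriving element $u$ if $G_\theta+u\in\mathcal I$ and $f(u\mid G_\theta)\ge\theta$. These sets are created and discarded as in Section 7.2.

Output the best among the singleton, the sets $G_\theta$, the set $S$, and the greedy $(p+1)$-approximate solution in $H$. Let $V$ be the value of the output.

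Order $O$ greedily as $o_1,o_2,\dots$, so that the numbers $w(o_i)=f(o_i\mid\{o_1,\dots,o_{i-1}\})$ are non-increasing. Then $w(O)=\mathrm{OPT}$ and $w(o_i)\le\mu\le V$. By submodularity, $f(Y)\ge w(Y)$ for all $Y\subseteq O$.

Suppose that $w(o_i)\ge\mu/(4r)$, and take the threshold $\theta\in(w(o_i)/4,w(o_i)/2]$. Among $o_1,\dots,o_i$, at most $p|G_\theta|\le pV/\theta$ elements belong to $G_\theta$ or cannot be added to it. The others form a set $U$ whose elements were rejected because of small marginals. Therefore,
$$2\theta|U|\le f(U)\le f(G_\theta)+\theta|U|,$$
so $|U|\le V/\theta$. Hence, $i\theta\le(p+1)V$, and $w(o_i)\le4(p+1)V/i$.

The elements with $w(o_i)<\mu/(4r)$ weigh at most $\mathrm{OPT}/4$ in total. Thus, any $a-1$ elements of $O$ weigh at most
$$\frac{\mathrm{OPT}}4+V\sum_{i<a}\min\Big\{1,\frac{4(p+1)}i\Big\}\le\frac{\mathrm{OPT}}4+O\big(p\log(2+c/p)\big)V.$$

With probability at least $1-\eta$, Lemmas 7.1 and 7.2 now give
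$$\frac{\mathrm{OPT}}2-O\big(p\log(2+c/p)\big)V\le f(O\setminus P)\le f(O\cap H)+f(S)+\tfrac32pf(S)\le O(p)V.$$
This proves the approximation ratio. The last claim of the theorem follows from Theorem 1.2. ∎
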